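# Optimal Transport and Convex Regression on Rough Low-Dimensional Sets: Function Approximation and Sharp Statistical Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared 2-Wasserstein distance between two distributions in $\mathbb R^D$ can be estimated from $n$ samples at rate $n^{-2/d}$ when one of them lies on a smooth manifold of dimension $d>4$. If the support is $d$-dimensional only in the sense of covering numbers, the best known rate in terms of $d$ is $n^{-1/d}$. We close this gap and show that neither exponent is correct when $d<D$. For integer $d$, the answer is governed by
$$p(d,D)=\sum_{i=1}^D 2^{-\lceil i/d\rceil}.$$
Lipschitz convex functions on such a set have metric entropy of order $\epsilon^{-p}$ in the worst case. For $p>2$, the worst-case error of the empirical transport cost is of order $n^{-1/p}$, and no estimator improves on it by more than a logarithmic factor. The minimax rate of convex regression is $n^{-2/(2+p)}$. We also determine the exponent for fractional $d$. The rate $n^{-2/d}$ fails on $C^\beta$ manifolds for every $\beta<2$, and it can fail when both distributions are $d$-dimensional.

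## 1 Introduction

Optimal transport is a standard tool for comparing distributions, with applications in generative modeling (Arjovsky et al., 2017) and domain adaptation (Courty et al., 2017). The distributions are known only through samples, so one needs to know how accurately the transport cost can be estimated.

The general answer is discouraging. For the quadratic cost and compactly supported distributions in $\mathbb R^D$ with $D>4$, the empirical cost converges at rate $n^{-2/D}$. This is minimax optimal up to logarithmic factors (Chizat et al., 2020; Manole and Niles-Weed, 2024). For color images of resolution $32\times32$, halving this bound takes $2^{1536}$ times as many samples.

The usual remedy is to assume that the data have a small intrinsic dimension $d$, which can be formalized in two ways. One may place the data on a $d$-dimensional manifold of positive reach. Alternatively, one may only require that the support be covered by $O(r^{-d})$ balls of radius $r$. The second model also covers surfaces with creases, outputs of Lipschitz generators such as ReLU networks, and fractals. For Hölder regression the two models give the same exponent (Chen et al., 2019; Nakada and Imaizumi, 2020).

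For optimal transport, the known bounds differ. Hundrieser et al. (2022) obtain $n^{-2/d}$ if one distribution lies on a smooth manifold, but only $n^{-1/d}$ under a covering condition. The second bound squares the required sample size. When the two distributions coincide, however, the covering condition does give $n^{-2/d}$ (Weed and Bach, 2019). This leaves the following question, which to our knowledge has been open.

> Does the quadratic transport cost converge at rate $n^{-2/d}$ under a covering condition alone? If not, what is the rate?

### 1.1 Summary of main results

Let $\mu,\nu$ be distributions on the unit ball of $\mathbb R^D$. Suppose the support of $\mu$ has covering numbers $O(r^{-d})$ for an integer $d\le D$, and let $\nu$ be arbitrary. With $q=\lfloor D/d\rfloor$, define
$$p=p(d,D)=\sum_{i=1}^D2^{-\lceil i/d\rceil}=d(1-2^{-q})+(D-qd)\,2^{-q-1}.\tag{1}$$
The first $d$ coordinates contribute $1/2$ each, the next $d$ contribute $1/4$ each, and so on. For $d<D$ we have $d/2<p<\min\{d,D/2\}$.

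When $p>2$, we prove that the empirical measures $\hat\mu_n,\hat\nu_n$ satisfy
$$\sup_{\mu,\nu}\ \mathbb E\left|W_2^2(\hat\mu_n,\hat\nu_n)-W_2^2(\mu,\nu)\right|\asymp n^{-1/p}.$$
Every estimator has worst-case error at least of order $n^{-1/p}/\log n$ (Theorem 2). The upper bound is polynomially smaller than both $n^{-1/d}$ and $n^{-2/D}$, and the lower bound is polynomially larger than $n^{-2/d}$. For $d=4$, the exponents of $1/n$ compare as follows.

| Ambient dimension $D$ | $5$ | $8$ | $12$ | $\to\infty$ |
|---|---|---|---|---|
| Smooth manifold | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Covering condition, previous upper bound | $2/5$ | $1/4$ | $1/4$ | $1/4$ |
| Covering condition, true exponent | $4/9$ | $1/3$ | $2/7$ | $1/4$ |

The main ingredient is an approximation theorem. On a $d$-dimensional set, a Lipschitz convex function is within $\epsilon$ of a maximum of $O(\epsilon^{-p})$ affine functions, and the class has metric entropy $O(\epsilon^{-p})$ (Theorem 1). Both bounds are attained on Lipschitz graphs. They also give the minimax rate $n^{-2/(2+p)}$ for convex regression, without logarithmic factors (Theorem 3).

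The proof has parallels with the atlas construction of Chen et al. (2019). They cover a manifold by Euclidean balls, use a linear projection as the coordinate system in each ball, and approximate by local Taylor polynomials. Positive reach makes their projections injective. Our sets need not have tangent spaces, and we build an atlas on a different manifold: the graph of a smoothed gradient of the convex function. There, monotonicity makes linear projections injective at every radius. We combine atlases of radii $1,\epsilon^{1/2},\epsilon^{3/4},\epsilon^{7/8},\dots$, which produces the sum in (1).

### 1.2 Related Work

The closest work is Hundrieser et al. (2022), which shows that the empirical cost adapts to the simpler of the two distributions. Up to logarithmic factors, and for $d$ large enough, it gives three rates:

- $n^{-1/d}$ for Lipschitz costs on metric spaces of dimension $d$;
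- $n^{-2/d}$ for costs that are semiconcave in a $d$-dimensional parametrization;
- $n^{-\beta/d}$ for costs that are $\beta$-Hölder in such a parametrization.

We use their reduction to the entropy of dual potentials on the simpler support. Analogous results for entropic transport appear in Stromme (2023) and Groppe and Hundrieser (2023). Chewi et al. (2024) survey the area.

On convex domains, Lipschitz convex functions have entropy of order $\epsilon^{-D/2}$ (Bronshtein, 1976). Guntuboyina and Sen (2013) and Gao and Wellner (2017) give refinements. Balázs et al. (2015) and Han and Wellner (2016) study the corresponding regression rate $n^{-4/(4+D)}$. This is the case $d=D$ of our results.

Several of our tools are classical. The linear parametrization of a monotone graph is due to Minty (1962), and our atlas of radius one is a version of the argument of Dudley (1974). Our cells play the role of Macbeath regions (Bárány and Larman, 1988). Counting such regions through primal and dual volumes goes back at least to Arya et al. (2022). The smoothing in Lemma 1 follows the entropic barrier of Bubeck and Eldan (2015). The minimax lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011), which Niles-Weed and Rigollet (2022) and Manole and Niles-Weed (2024) applied to transport. The new elements are the combination of several atlases and the matching family of hard sets.

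### 1.3 Roadmap and Notations

Section 2 gives definitions, and Section 3 states the results. Sections 4 and 5 prove the approximation and statistical results. The appendices prove one technical lemma and the extensions.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the closed unit ball of $\mathbb R^D$, and $\|f\|_{\mathcal X}=\sup_{x\in\mathcal X}|f(x)|$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $d$, $D$ and the parameters $A,\beta$ below. They never depend on $n$, the accuracy, or the particular set or function. Throughout, $n\ge2$.

## 2 Preliminaries

**Definition 1 (Transport Cost).** For probability measures $\mu,\nu$ on $\mathbb B$, let
$$T(\mu,\nu)=W_2^2(\mu,\nu)=\min_\pi\int\|x-y\|^2\,d\pi(x,y),$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. The empirical measures $\hat\mu_n,\hat\nu_n$ are formed from two independent i.i.d. samples of size $n$.

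**Definition 2 (Convex Class).** Let $\mathcal F$ be the set of convex $1$-Lipschitz functions $f:\mathbb R^D\to\mathbb R$ with $|f(0)|\le1$. Let $\mathcal N(\epsilon,\mathcal F,\|\cdot\|_{\mathcal X})$ be the least number of closed $\epsilon$-balls with centers in $\mathcal F$ that cover $\mathcal F$.

The lower bounds use manifolds with a single chart.

**Definition 3 ($C^\beta$ Graph).** Let $\beta\in[1,2]$. A $C^\beta$ graph is a set
$$\mathcal M=\{(u,Z(u)):u\in\mathbb R^d,\ \|u\|\le1/2\},$$
where $Z:\mathbb R^d\to\mathbb R^{D-d}$ is continuously differentiable and satisfies
$$Z(0)=0,\qquad\|\nabla Z\|\le1,\qquad\|\nabla Z(u)-\nabla Z(v)\|\le\|u-v\|^{\beta-1}\quad(u\ne v).$$

**Example.** For $\beta=1$, only the slope is controlled. For $\beta=2$, the curvature is controlled as well. After rescaling, a manifold of positive reach has this form over each tangent plane. Every $C^\beta$ graph lies in $\mathbb B$ and is covered by $(3/r)^d$ balls of radius $r\le1$, because $u\mapsto(u,Z(u))$ is $\sqrt2$-Lipschitz.

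For $\beta\in[1,2)$, put
$$p_\beta=\frac12\sum_{i=1}^D\Big(1-\frac\beta2\Big)^{\lceil i/d\rceil-1}.$$
Then $p_1=p$. Moreover, $p_\beta>d/2$ whenever $D>d$, and $p_\beta\to d/\beta$ as $D\to\infty$.

## 3 Main Results

Except in Proposition 5, $d$ is an integer with $1\le d\le D$. We need only one assumption on the support.

**Assumption 1.** The set $\mathcal X\subset\mathbb B$ is compact and nonempty. For every $r\in(0,1]$, it is covered by at most $Ar^{-d}$ Euclidean balls of radius $r$.

### 3.1 Universal Approximation Theory

Both statistical problems reduce to two questions about convex functions.

- How many affine pieces are needed to approximate one function on $\mathcal X$?
- How many functions are needed to approximate the whole class?

**Theorem 1.** *Under Assumption 1, the following hold for every $\epsilon\in(0,1)$.*

1. *For each $f\in\mathcal F$, there is a maximum $\tilde f$ of at most $C\epsilon^{-p}$ affine functions with $\|f-\tilde f\|_{\mathcal X}\le\epsilon$.*
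2. *We have $\log\mathcal N(\epsilon,\mathcal F,\|\cdot\|_{\mathcal X})\le C\epsilon^{-p}$.*

A binary tree of pairwise maxima implements $\tilde f$ as a ReLU network with $O(\epsilon^{-p})$ neurons and depth $O(\log(2/\epsilon))$. The next result, with $\beta=1$, shows that both parts of Theorem 1 are sharp.

**Proposition 1.** *Let $\beta\in[1,2)$. For every sufficiently small $\epsilon$, there is a $C^\beta$ graph $\mathcal M$ with*
$$\log\mathcal N(\epsilon,\mathcal F,\|\cdot\|_{\mathcal M})\ge c\epsilon^{-p_\beta}.$$
*Moreover, there is an $f\in\mathcal F$ such that every maximum of affine functions within $\epsilon$ of $f$ on $\mathcal M$ has at least $c\epsilon^{-p_\beta}$ pieces.*

### 3.2 Statistical Estimation Theory

**Theorem 2 (Optimal Transport).** *Let $\beta\in[1,2)$.*

1. *If the support of $\mu$ satisfies Assumption 1 and $\nu$ is any distribution on $\mathbb B$, then*
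$$\mathbb E\left|T(\hat\mu_n,\hat\nu_n)-T(\mu,\nu)\right|\le C\begin{cases}n^{-1/2},&p<2,\\ n^{-1/2}\log n,&p=2,\\ n^{-1/p},&p>2.\end{cases}$$
2. *For every $n$, there are $\mu$ on a $C^\beta$ graph and $\nu$ on $\mathbb B$ with*
$$\mathbb E\,T(\hat\mu_n,\hat\nu_n)-T(\mu,\nu)\ge c\,n^{-1/p_\beta}.$$
3. *For every estimator $\hat T$ based on the two samples, there are $\mu$ on a $C^\beta$ graph and $\nu$ on $\mathbb B$ with*
$$\mathbb E\,|\hat T-T(\mu,\nu)|\ge c\max\Big\{n^{-1/2},\ \frac{n^{-1/p_\beta}}{\log n}\Big\}.$$

For regression, we observe $n$ i.i.d. copies of $(X,f_*(X)+\xi)$. Here $f_*\in\mathcal F$, $X\sim\mu$, and $\xi$ is an independent standard Gaussian variable.

**Theorem 3 (Convex Regression).** *Suppose $\mu$ is supported on a set $\mathcal X$ satisfying Assumption 1. Let $\hat f$ be the least squares estimator over a minimal $n^{-1/(2+p)}$-cover of $(\mathcal F,\|\cdot\|_{\mathcal X})$. Then*
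$$\mathbb E\|\hat f-f_*\|_{L^2(\mu)}^2\le Cn^{-2/(2+p)}.$$
*Conversely, for $\beta\in[1,2)$ and every $n$, there is a distribution $\mu$ on a $C^\beta$ graph such that*
$$\inf_{\hat f}\sup_{f_*\in\mathcal F}\mathbb E\|\hat f-f_*\|_{L^2(\mu)}^2\ge c\,n^{-2/(2+p_\beta)}.$$

We note three consequences.

1. Taking $\beta=1$ matches the upper and lower exponents whenever $A\ge3^d$.
2. On smooth manifolds, the transport cost has the parametric rate for $d\le3$ in every ambient dimension. Under Assumption 1, this remains true for $d\le2$. For $d=3$ and $D=6$, the rate is already $n^{-4/9}$.
3. On convex domains, convex regression and twice differentiable regression have the same rate. Under Assumption 1 they separate, since the latter keeps the exponent $4/(4+d)$ (Nakada and Imaizumi, 2020).

### 3.3 Extensions

The hard distributions above depend on $n$. A single pair is almost as hard at all sample sizes.

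**Proposition 2 (A Fixed Pair).** *There are $\mu,\nu$ on $\mathbb B$, with the support of $\mu$ satisfying Assumption 1 for some $A$, such that for all $n$,*
$$\mathbb E\,T(\hat\mu_n,\hat\nu_n)-T(\mu,\nu)\ge c\,n^{-1/p}(\log n)^{-6}.$$

Assuming that $\nu$ is also low-dimensional does not restore the rate $n^{-2/d}$.

**Proposition 3 (Two Low-Dimensional Supports).** *Let*
$$\tilde p=\sum_{i=1}^D\frac1{\lceil i/d\rceil(\lceil i/d\rceil+1)}.$$
*Parts 2 and 3 of Theorem 2 hold with $\tilde p$ in place of $p_\beta$, for pairs whose supports both satisfy Assumption 1 with some $A=A(d,D)$.*

If $d$ divides $D$, then $n^{-1/\tilde p}=n^{-1/d-1/D}$. Thus, for $d>2$, the best exponent valid in all ambient dimensions is $1/d$, even when both distributions are $d$-dimensional.

The next bound is essentially the Hölder case of Hundrieser et al. (2022). We include it because $p_\beta\to d/\beta$ now shows that, for the quadratic cost, its exponent cannot be improved uniformly in $D$.

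**Proposition 4 (Hölder Graphs).** *Every $C^\beta$ graph $\mathcal M$ with $\beta\in[1,2]$ satisfies $\log\mathcal N(\epsilon,\mathcal F,\|\cdot\|_{\mathcal M})\le C\epsilon^{-d/\beta}$ for $\epsilon\in(0,1)$.*

Finally, for $t\in[0,1]$ and $\tau\in\mathbb R$, define the tent function
$$\Delta_t(\tau)=\max\{0,\ \min\{\tau-t,\ 1-\tau\}\}.\tag{2}$$

**Proposition 5 (Fractional Dimension).** *For real $d\in(0,D]$, let*
$$p^*=\max_{\tau\in[0,1]^D}\ \min_{t\in[0,1]}\Big\{d\,t+\sum_{i=1}^D\Delta_t(\tau_i)\Big\}.$$
*The upper bounds in Theorems 1–3 hold with any $p'>p^*$ in place of $p$, with constants also depending on $p'$. The lower bounds in Proposition 1 and Theorems 2–3 hold with $p^*$ in place of $p_\beta$, for sets satisfying Assumption 1 with some $A=A(d,D)$.*

## 4 Proof of Approximation Theory

### 4.1 Upper Bounds

Fix $f\in\mathcal F$ and $\delta\in(0,1)$. We prove Theorem 1 in five steps.

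**Step 1. Taylor cells.** Around each point we find an ellipsoid on which $f$ is affine up to $O(\delta)$. The ellipsoids come from a smoothed gradient.

**Lemma 1.** *There are a universal constant $c_0\in(0,1/2]$ and a smooth map $\bar y:\mathbb R^D\to2\mathbb B$, with symmetric positive definite Jacobian $H(x)$, with the following properties. Put*
$$|h|_x=\big(h^\top H(x)h/\delta\big)^{1/2},\qquad E_x=\{h:|h|_x\le c_0\}.$$
*Then, for all $x\in\mathbb R^D$ and $h\in E_x$:*

1. *$\frac12|v|_x\le|v|_{x+h}\le2|v|_x$ for all $v\in\mathbb R^D$;*
2. *$0\le f(x+h)-\ell(x+h)\le6D\delta$ for every affine function $\ell$ supporting $f$ at $x$.*

The proof is in Appendix A. Write the eigenvalues of $H(x)$ as $\delta/a_i(x)^2$, and define $\tau_i(x)\in\mathbb R$ by $a_i(x)=\delta^{\tau_i(x)}$. The semi-axes of $E_x$ are then $c_0a_i(x)$.

Call $x_1,\dots,x_K\in\mathcal X$ a *packing* if the sets $x_j+\frac1{10}E_{x_j}$ are pairwise disjoint. Steps 2 and 3 bound the size of a packing.

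**Step 2. An atlas at each radius.** The graph $\{(x,\bar y(x))\}$ is a $D$-dimensional manifold in $\mathbb R^{2D}$. Over a ball of radius $R$, we use the linear map $(x,y)\mapsto x+Ry$ as its coordinate system.

**Lemma 2.** *For every packing and every $t\in[0,1]$,*
$$\sum_{j=1}^K\delta^{\,d\,t+\sum_{i=1}^D\Delta_t(\tau_i(x_j))}\le C.\tag{3}$$

*Proof.* Let $R=\delta^t$ and $\Phi(x)=x+R\bar y(x)$. Since $H$ is positive definite,
$$\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge\|x-x'\|^2,$$
so $\Phi$ is injective. It maps any ball $z+2R\mathbb B$ into $z+4R\mathbb B$. A change of variables gives
$$\int_{z+2R\mathbb B}\det(I+RH(x))\,dx\le CR^D.\tag{4}$$

Consider a packing point $x_j\in z+R\mathbb B$, and write $a_i=a_i(x_j)$. The set $x_j+(\frac1{10}E_{x_j}\cap R\mathbb B)$ lies in $z+2R\mathbb B$. It contains an ellipsoid with semi-axes $\frac{c_0}{10}\min\{a_i,R\}$. On this set, Lemma 1 gives $H(x)\succeq H(x_j)/4$. Its contribution to the integral in (4) is therefore at least
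$$c\prod_{i=1}^D\min\{a_i,R\}\Big(1+\frac{R\delta}{a_i^2}\Big)\ \ge\ cR^D\prod_{i=1}^D\min\Big\{1,\frac{a_i}R+\frac\delta{a_i}\Big\}\ \ge\ cR^D\,\delta^{\sum_i\Delta_t(\tau_i(x_j))}.$$
These sets are disjoint, so
$$\sum_{j:\,x_j\in z+R\mathbb B}\delta^{\sum_i\Delta_t(\tau_i(x_j))}\le C.$$
Summing over the at most $A\delta^{-dt}$ balls of radius $R$ that cover $\mathcal X$ proves (3). ∎

**Step 3. Choosing an atlas for each cell.** A cell may occupy very little volume in one atlas. The next lemma shows that this cannot happen in all of $q+1$ fixed atlases.

**Lemma 3.** *Let $t_k=1-2^{-k}$ for $0\le k\le q$. For every $\tau\in\mathbb R^D$,*
$$\min_{0\le k\le q}\Big\{d\,t_k+\sum_{i=1}^D\Delta_{t_k}(\tau_i)\Big\}\le p.$$

*Proof.* Use the weights $\lambda_0=2^{-q}$ and $\lambda_k=2^{k-1-q}$ for $1\le k\le q$. Their partial sums are $\lambda_0+\dots+\lambda_k=2^{k-q}$, so they add up to one. Consider
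$$G(z)=\sum_{k=0}^q\lambda_k\Delta_{t_k}(1-z)=\sum_{k=0}^q\lambda_k\max\{0,\min\{2^{-k}-z,\ z\}\}.$$
This function is continuous and piecewise linear, and it vanishes outside $(0,1)$. Its breakpoints in $(0,1)$ lie among the points $2^{-l}$ with $1\le l\le q+1$. At each of them,
$$G(2^{-l})=2^{-l}(\lambda_0+\dots+\lambda_{l-1})=2^{-q-1}.$$
Hence $G\le2^{-q-1}$ everywhere. Also $\sum_k\lambda_kt_k=1-2^{-q}-q2^{-q-1}$. The minimum is at most the weighted average, which is at most
$$d(1-2^{-q}-q2^{-q-1})+D2^{-q-1}=p.\qquad∎$$

Add (3) over $t=t_0,\dots,t_q$. By Lemma 3, each packing point contributes at least $\delta^p$ to the total. Thus
$$K\le C\delta^{-p}.\tag{5}$$

**Step 4. Cell determination and total error.** By (5), a maximal packing exists. For any $x\in\mathcal X$, the set $x+\frac1{10}E_x$ then meets some $x_j+\frac1{10}E_{x_j}$, say at $z$. Applying Lemma 1 twice gives
$$|x-x_j|_{x_j}\le4|x-z|_x+|z-x_j|_{x_j}\le c_0/2.$$
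Therefore
$$\mathcal X\subset\bigcup_{j=1}^K\big(x_j+\tfrac12E_{x_j}\big).\tag{6}$$

Let $\ell_j$ support $f$ at $x_j$, and put $\tilde f=\max_j\ell_j$. Every $\ell_j$ lies below $f$, so the maximum does the job of the chart determination network of Chen et al. (2019). Lemma 1 and (6) give $0\le f-\tilde f\le6D\delta$ on $\mathcal X$. Taking $\delta=\epsilon/(6D)$ proves part 1.

**Step 5. Covering the class.** Discretizing the affine pieces would lose a logarithmic factor. We avoid this by halving diameters.

Let $\mathcal G\subset\mathcal F$ be nonempty, with diameter at most $\rho\le4$ in $\|\cdot\|_{\mathcal X}$. Its pointwise supremum $U$ belongs to $\mathcal F$. Each $g\in\mathcal G$ satisfies $g\le U$ on $\mathbb R^D$ and $g\ge U-\rho$ on $\mathcal X$.

Apply Steps 1–4 to $U$ with $\delta=\rho/8$. This gives $K\le C\rho^{-p}$ cells and affine functions $\ell_j$. For $g\in\mathcal G$ and $h\in E_{x_j}$, we have $(g-\ell_j)(x_j+h)\le D\rho$. Since $x_j\in\mathcal X$, convexity also gives
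$$(g-\ell_j)(x_j+h)\ge2(g-\ell_j)(x_j)-(g-\ell_j)(x_j-h)\ge-(D+2)\rho.$$

Map $x_j+E_{x_j}$ affinely onto $\mathbb B$. The functions $(g-\ell_j)/\rho$ become convex and bounded by $D+2$ on $\mathbb B$, so they are $4(D+2)$-Lipschitz on $\frac12\mathbb B$. By the Arzelà–Ascoli theorem, their restrictions to $\frac12\mathbb B$ fall into at most $C_D$ groups of diameter at most $1/2$, where $C_D$ depends only on $D$.

By (6), $\mathcal G$ therefore splits into at most $C_D^K\le\exp(C\rho^{-p})$ sets of diameter at most $\rho/2$. Start from $\mathcal F$, whose diameter is at most $4$, and repeat until the diameter is at most $\epsilon$. This yields
$$\log\mathcal N(\epsilon,\mathcal F,\|\cdot\|_{\mathcal X})\le C\sum_{k\ge0:\ 4\cdot2^{-k}>\epsilon}2^{kp}\le C\epsilon^{-p},$$
which completes the proof of Theorem 1. ∎

### 4.2 Lower Bounds

Shrinking a coordinate of $x$ and stretching the same coordinate of $y$ preserves $\langle x,y\rangle$, but it changes covering numbers. We use this freedom to squeeze a $D$-dimensional grid until only $d$ of its coordinates are being resolved at any one scale.

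**Definition 4 (Lattice Box).** Take even integers $N_1,\dots,N_D\ge2$, spacings $s_i>0$, and a margin $\gamma\in(0,1]$. Let $J=\prod_i\{0,\dots,N_i-1\}$. Let $\eta_1,\dots,\eta_D$ be linear forms with $|\eta_i|\le1/4$ on $J$ and $\eta_D=0$. Put $w_i=2$ for $i<D$ and $w_D=1$. For $j\in J$, define
$$x_j=\big(s_i(j_i+\eta_i(j))\big)_{i=1}^D,\qquad y_j=\Big(\frac{2\gamma w_ij_i}{s_i}\Big)_{i=1}^D,\qquad\ell_j(x)=\langle x,y_j\rangle-\gamma\sum_iw_ij_i^2.$$
These data form a *lattice box* of size $N=|J|$ if all $x_j,y_j$ lie in $\mathbb B$. We split $J$ into pairs $\{j,j+e_D\}$ with $j_D$ even.

Expanding the definitions gives
$$g(j,k):=\ell_j(x_j)-\ell_k(x_j)=\gamma\sum_iw_i\big[(j_i-k_i)^2+2\eta_i(j)(j_i-k_i)\big].$$
Each coordinate with $j_i\ne k_i$ contributes at least $\gamma$. Hence
$$g(j,k)\ge\gamma\quad\text{for }j\ne k,\qquad g(j,k)=\gamma\quad\text{if }\{j,k\}\text{ is a pair}.\tag{7}$$
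Since $g(j,k)+g(k,j)=\langle x_j-x_k,y_j-y_k\rangle$, the $x_j$ are distinct, and so are the $y_j$.

For $\omega\in\{0,1\}^J$, let $f_\omega=\max_k(\ell_k+\gamma\omega_k)$. This function is convex and $1$-Lipschitz, and $f_\omega(0)\in[0,\gamma]$. Thus $f_\omega\in\mathcal F$, and (7) gives
$$f_\omega(x_j)=\ell_j(x_j)+\gamma\omega_j.\tag{8}$$

**Lemma 4.** *Let $\beta\in[1,2)$. There is $c_2\in(0,1]$ such that, for every $\delta\in(0,1)$, there is a lattice box with $\gamma=c_2\delta$ and $N\ge\delta^{-p_\beta}$ whose points $x_j$ lie on a $C^\beta$ graph.*

*Proof.* Put $\theta=1-\beta/2$ and $r_0=1/d$. For $1\le k\le\lceil D/d\rceil$, let
$$n_k=2\big\lceil\delta^{-\theta^{k-1}/2}\big\rceil,\qquad r_k=\frac{r_{k-1}}{8n_k}.$$
Summing a geometric series in the exponent gives
$$r_{k-1}^\beta\asymp\delta^{1-\theta^{k-1}}\asymp\delta n_k^2.\tag{9}$$
Write each coordinate index as $i=(k-1)d+a$ with $1\le a\le d$. Set $N_i=n_k$, and write $j_{a,k}$ for $j_i$. Then $N\ge\delta^{-p_\beta}$.

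Fix a smooth $1$-periodic function $\zeta$ with $\zeta(v)=v$ on $[0,1/4]$. For $i>d$, define the smoothed sawtooth
$$Z_i(u)=c_1r_{k-1}^\beta\,\zeta(u_a/r_{k-1}).$$
It satisfies $Z_i(0)=0$, $\|\nabla Z_i\|\le Cc_1$, and
$$\|\nabla Z_i(u)-\nabla Z_i(v)\|\le Cc_1r_{k-1}^{\beta-1}\min\Big\{1,\frac{\|u-v\|}{r_{k-1}}\Big\}\le Cc_1\|u-v\|^{\beta-1}.$$
For a small constant $c_1$, the map $Z=(Z_i)_{i>d}$ therefore defines a $C^\beta$ graph.

For $j\in J$, put $u_a(j)=\sum_lr_lj_{a,l}$, where sums run over the indices $l$ with $(l-1)d+a\le D$. Since $r_ln_l=r_{l-1}/8$ and $r_l\le r_{l-1}/16$,
$$0\le\sum_{l>k}r_lj_{a,l}\le r_k/4\qquad(k\ge0).\tag{10}$$
In particular $\|u(j)\|\le1/2$, so $x_j=(u(j),Z(u(j)))$ lies on the graph.

For $1\le l\le k-1$, the ratio $r_l/r_{k-1}$ is an integer. Periodicity and (10) then give
$$Z_i(u(j))=c_1r_{k-1}^{\beta-1}\sum_{l\ge k}r_lj_{a,l}.$$
Hence $x_j$ has the form in Definition 4, with
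$$\eta_i(j)=\frac1{r_k}\sum_{l>k}r_lj_{a,l},\qquad s_i=\begin{cases}r_1,&k=1,\\ c_1r_{k-1}^{\beta-1}r_k,&k\ge2.\end{cases}$$
By (10), $|\eta_i|\le1/4$. The sum defining $\eta_D$ is empty.

In both cases $s_i\asymp r_{k-1}^\beta/n_k$, so (9) gives $\delta N_i/s_i\le C$. Taking $\gamma=c_2\delta$ with $c_2$ small puts every $y_j$ in $\mathbb B$. ∎

*Proof of Proposition 1.* Apply Lemma 4 with $\gamma=3\epsilon$. By (8), the $2^N$ functions $f_\omega$ are $3\epsilon$-separated. This proves the entropy bound.

Now let $f=\max_k\ell_k$, and let $\tilde f$ be a maximum of affine functions within $\epsilon$ of $f$ on the graph. Suppose one piece $\ell$ of $\tilde f$ attains the maximum at both $x_j$ and $x_k$, where $j\ne k$ and $j\equiv k\pmod2$. Then $l=(j+k)/2\in J$, and $x_l=(x_j+x_k)/2$ by linearity. Comparing $f$ with $\ell$ gives
$$f(x_j)+f(x_k)-2f(x_l)\le4\epsilon.$$
But the left side equals $g(j,l)+g(k,l)\ge6\epsilon$, a contradiction. Each piece thus attains the maximum at no more than $2^D$ of the $N$ points. ∎

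## 5 Proof of the Statistical Estimation Theory

### 5.1 Upper Bound for the Empirical Cost

We follow the reduction of Hundrieser et al. (2022). Let $\mathcal X$ be the support of $\mu$. For $f\in\mathcal F$ and $y\in\mathbb B$, put
$$f^{\mathcal X}(y)=\max_{x\in\mathcal X}\{\langle x,y\rangle-f(x)\}.$$
For any $\mu'$ on $\mathcal X$ and $\nu'$ on $\mathbb B$, Kantorovich duality (Villani, 2009, Theorem 5.10) gives
$$T(\mu',\nu')=\int\|x\|^2d\mu'+\int\|y\|^2d\nu'-2\inf_{f\in\mathcal F}\Big\{\int f\,d\mu'+\int f^{\mathcal X}d\nu'\Big\}.$$
To justify the restriction to $\mathcal F$, take a continuous pair with $\varphi(x)+\psi(y)\ge\langle x,y\rangle$ on $\mathcal X\times\mathbb B$. Replace $\varphi$ by $f=\sup_{y\in\mathbb B}\{\langle\cdot,y\rangle-\psi(y)\}$ and $\psi$ by $f^{\mathcal X}$, then shift them by opposite constants so that $f(0)=0$. This preserves feasibility and does not increase the objective.

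The second moments are estimated with expected error $O(n^{-1/2})$. The remaining error is at most
$$2\sup_{f\in\mathcal F}\Big|\int f\,d(\hat\mu_n-\mu)\Big|+2\sup_{f\in\mathcal F}\Big|\int f^{\mathcal X}d(\hat\nu_n-\nu)\Big|.$$
Both classes are bounded by $3$. Since $\|f^{\mathcal X}-g^{\mathcal X}\|_{\mathbb B}\le\|f-g\|_{\mathcal X}$, Theorem 1 bounds both entropies by $C\epsilon^{-p}$. By symmetrization and Dudley's chaining inequality (von Luxburg and Bousquet, 2004), each supremum has expectation at most
$$C\Big(\epsilon_0+n^{-1/2}+n^{-1/2}\int_{\epsilon_0}^1\epsilon^{-p/2}d\epsilon\Big)\qquad\text{for every }\epsilon_0\in(0,1).$$
Choosing $\epsilon_0=n^{-1/\max\{p,2\}}$ proves part 1 of Theorem 2. ∎

### 5.2 Bias of the Empirical Cost

For a lattice box, put $\varphi_j=\|x_j\|^2-2\ell_j(x_j)$ and $\psi_k=\|y_k\|^2+2\ell_k(0)$. Then
$$\|x_j-y_k\|^2=\varphi_j+\psi_k+2g(j,k).\tag{11}$$
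The function $\max_k\ell_k$ is $1$-Lipschitz and vanishes at the origin, so $|\varphi_j|\le3$. Also $\psi_k\le1$, and (11) with $j=k$ gives $\psi_k\ge-3$.

Identify measures $\mu'$ on $\{x_j\}$ and $\nu'$ on $\{y_j\}$ with measures on $J$. Every coupling puts mass at least $\mathrm{TV}(\mu',\nu')$ off the diagonal. Thus (7) and (11) give
$$T(\mu',\nu')\ge\int\varphi\,d\mu'+\int\psi\,d\nu'+2\gamma\,\mathrm{TV}(\mu',\nu').\tag{12}$$
Equality holds if $\mu'$ and $\nu'$ give each pair the same mass, because the excess can then be moved within pairs.

Apply Lemma 4 with $\delta=(2n)^{-1/p_\beta}$, so that $N\ge2n$. Let $\mu$ and $\nu$ be uniform on $J$. The support of $\hat\mu_n$ has expected $\hat\nu_n$-mass at most $n/N\le1/2$, so $\mathbb E\,\mathrm{TV}(\hat\mu_n,\hat\nu_n)\ge1/2$. The linear terms in (12) are unbiased, and (12) is an equality for $(\mu,\nu)$. Therefore
$$\mathbb E\,T(\hat\mu_n,\hat\nu_n)-T(\mu,\nu)\ge\gamma=c_2(2n)^{-1/p_\beta}.$$
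This proves part 2. ∎

### 5.3 Lower Bound for Arbitrary Estimators

Let $\nu$ be the point mass at $0$, and let $\mu$ be supported on $\{0,e_1/2\}$. Estimating $T$ then amounts to estimating a Bernoulli mean, which gives the bound $cn^{-1/2}$. It remains to treat $p_\beta>2$ and large $n$.

Use the box and the uniform $\nu$ from Section 5.2. There are $M=N/2\ge n$ pairs. For $v\in[-1,1]^M$, let $\mu_v$ give masses $(1\pm v_l)/N$ to the two members of pair $l$. The equality case of (12) gives
$$T(\mu_v,\nu)=T(\mu_0,\nu)+\frac1N\sum_{l=1}^M\big(b_lv_l+2\gamma|v_l|\big),\tag{13}$$
where the $b_l$ do not depend on $v$ and satisfy $|b_l|\le6$.

We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on polynomial approximation of $|t|$. For every even $L\ge2$, there are probability measures $Q_0,Q_1$ on $[-1,1]$ whose moments agree up to order $L$ and which satisfy
$$\int|t|\,dQ_1-\int|t|\,dQ_0\ge c/L.$$
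Take the smallest even $L$ with $(L+1)!\ge4n$, so that $L\le C\log n$. Draw the $v_l$ independently from $Q_0$ or from $Q_1$.

The two prior means of (13) differ by some $\Gamma\ge c\gamma/L$. Both variances are at most $C/n$. Since $p_\beta>2$, we have $\Gamma\sqrt n\to\infty$. For large $n$, Chebyshev's inequality thus places $T$ within $\Gamma/4$ of its prior mean with probability at least $7/8$, under either prior.

Under $Q_i$, a given sample sequence has probability
$$N^{-n}\prod_{l=1}^M\int(1+t)^{n_l^+}(1-t)^{n_l^-}dQ_i(t),$$
where $n_l^\pm$ count the visits to the two members of pair $l$. This does not depend on $i$ unless some pair is visited more than $L$ times. Under either prior, that event has probability at most
$$M\binom n{L+1}M^{-L-1}\le\frac n{(L+1)!}\le\frac14.$$
The sample from $\nu$ carries no information about $v$. Hence the two error probabilities of any test between the priors add up to at least $3/4$.

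Apply this to the test that compares $\hat T$ with the midpoint of the two prior means. Under one of the priors, $|\hat T-T|\ge\Gamma/4$ with probability at least $1/4$. Some $v$ therefore has expected error at least $\Gamma/16$, which proves part 3. ∎

### 5.4 Convex Regression

Let $\mathcal G$ be a finite class, and suppose $\mathcal G$ and $f_*$ are bounded by $2$ on the support of $\mu$. The least squares estimator over $\mathcal G$ satisfies (Schmidt-Hieber, 2020, Lemma 4)
$$\mathbb E\|\hat f-f_*\|^2_{L^2(\mu)}\le4\min_{g\in\mathcal G}\|g-f_*\|^2_{L^2(\mu)}+C\,\frac{1+\log|\mathcal G|}n.$$
For a minimal $\epsilon$-cover, Theorem 1 bounds the right side by $C(\epsilon^2+\epsilon^{-p}/n)$. Taking $\epsilon=n^{-1/(2+p)}$ gives the upper bound.

For the lower bound, apply Lemma 4 with $\delta=n^{-1/(2+p_\beta)}$, and let $\mu$ be uniform on the $x_j$. By (8), flipping one bit of $\omega$ changes the law of the data by a Kullback–Leibler divergence of $n\gamma^2/(2N)\le1/2$. By Pinsker's inequality, any estimate of that bit errs with probability at least $1/4$ when $\omega$ is uniform.

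Estimate $\omega_j$ by rounding $\hat f(x_j)$ to the nearer of the two values in (8). Each wrong bit contributes at least $\gamma^2/(4N)$ to the squared error. The average risk is therefore at least $\gamma^2/16$, which proves Theorem 3. ∎

## 6 Conclusion

We determined how quadratic optimal transport and convex regression adapt to a support that is low-dimensional in the sense of covering numbers. The entropy exponent increases from $d/2$ to $d$ as the codimension grows, following (1). For these problems, a curvature bound such as positive reach changes the exponent, and covering numbers cannot replace it.

Some finer questions remain open. For fixed $D$ and $1<\beta<2$, we only place the exponent for $C^\beta$ graphs between $p_\beta$ and $\min\{p,d/\beta\}$. When both supports are $d$-dimensional, our lower and upper bounds have exponents $\tilde p$ and $p$. Both gaps vanish as $D\to\infty$. The minimax bounds in Theorem 2 differ by a factor $\log n$ when $p\ge2$.

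## A Proof of Lemma 1

Let $F=f+\|\cdot\|$, and let $F^*$ be its convex conjugate. Then $F^*\ge-F(0)$ everywhere, and $F^*=\infty$ outside $2\mathbb B$. Moreover, $F^*=-F(0)$ on the unit ball centered at any subgradient of $f$ at $0$. Hence
$$P_x(dy)\propto\exp\Big(\frac{\langle x,y\rangle-F^*(y)}\delta\Big)dy$$
is a well-defined log-concave probability measure on $2\mathbb B$.

Let $\bar y(x)$ be its mean. Differentiating under the integral shows that $\bar y$ is smooth with Jacobian $H(x)=\mathrm{Cov}(P_x)/\delta$. This matrix is positive definite because $P_x$ has a density. For $Y\sim P_x$, put $\xi_v=\langle v,Y-\bar y(x)\rangle/\delta$, so that $|v|_x^2=\mathbb E\xi_v^2$.

**Part 1.** By Borell's lemma (Borell, 1974), there is a universal $\kappa\ge1$ such that every linear functional $\xi$ of a log-concave vector satisfies $(\mathbb E\xi^4)^{1/2}\le\kappa\,\mathbb E\xi^2$. Set $c_0=1/(2\kappa)$. Differentiating the covariance and applying the Cauchy–Schwarz inequality gives
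$$\Big|\frac d{dt}|v|^2_{x+th}\Big|=\big|\mathbb E_{x+th}[\xi_v^2\xi_h]\big|\le\kappa\,|v|_{x+th}^2\,|h|_{x+th}.\tag{14}$$

Take $v=h\ne0$. By (14), the derivative of $1/|h|_{x+th}$ is at most $\kappa/2$ in absolute value. For $h\in E_x$ and $|t|\le1$, it follows that $|h|_{x+th}\le2c_0$.

For general $v\ne0$, (14) now bounds the derivative of $\log|v|_{x+th}$ by $\kappa c_0=1/2$ in absolute value. Since $e^{1/2}<2$, part 1 follows.

**Part 2.** Fix $z$, and let $V(y)=(F(z)+F^*(y)-\langle z,y\rangle)/\delta$. This function is convex and nonnegative, and it vanishes at a subgradient $y_*$ of $F$ at $z$. Thus $V((y+y_*)/2)\le V(y)/2$, and a change of variables gives
$$\int e^{-V/2}\le2^D\int e^{-V}.$$
Equivalently, $\mathbb E_ze^{V(Y)/2}\le2^D$. Jensen's inequality yields $V(\bar y(z))\le2D$. Combining this with $F^*(\bar y(z))\ge\langle x,\bar y(z)\rangle-F(x)$, we obtain
$$F(z)-F(x)\le\langle\bar y(z),z-x\rangle+2D\delta\qquad\text{for all }x,z.$$

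Add the cases $z=x\pm h$, where $h\in E_x$. This gives
$$F(x+h)+F(x-h)-2F(x)\le\delta\int_{-1}^1|h|_{x+th}^2\,dt+4D\delta\le(8c_0^2+4D)\delta\le6D\delta.$$
The norm is convex, so the same bound holds with $f$ in place of $F$. If $\ell$ supports $f$ at $x$, this second difference equals $(f-\ell)(x+h)+(f-\ell)(x-h)$. Both terms are nonnegative, which proves part 2. ∎

## B Proofs of the Extensions in Section 3.3

### B.1 Proof of Proposition 2

For each $m\ge1$, take the box of Lemma 4 with $\beta=1$ and $\delta=2^{-(m+1)/p}$. It has size at least $2^{m+1}$ and margin $\gamma_m\asymp2^{-m/p}$. Scale its points $x_j$ and $y_j$ by $\rho_m=1/(100m^2)$, then translate them by $z_m=e_1/(2m)$. Call the result block $m$. Let $\mu$ spread mass $6/(\pi^2m^2)$ uniformly over the $x$-points of block $m$, and let $\nu$ do the same over the $y$-points.

We first check Assumption 1. A block with $\rho_m\ge r$ is covered by $(3\rho_m/r)^d$ balls of radius $r$, and $\sum_m\rho_m^d<\infty$. The remaining blocks and the origin lie within $r$ of the segment $[0,e_1]$, so $C/r\le Cr^{-d}$ further balls cover them.

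On block $m$, use the potentials $\rho_m^2\varphi_j$ and $\rho_m^2\psi_k$ from (11). Define the *excess* of an $x$-point and a $y$-point as their squared distance minus their two potentials.

- Within block $m$, the excess is $2\rho_m^2g(j,k)$.
- For blocks $m\ne m'$, put $\rho=\max\{\rho_m,\rho_{m'}\}$. Then $\|z_m-z_{m'}\|\ge25\rho$, so the excess is at least $(23^2-4)\rho^2\ge2\rho_m^2\gamma_m$.

Thus an $x$-point of block $m$ has zero excess with its own $y$-point, and excess at least $2\rho_m^2\gamma_m$ with every other one. In particular, $T(\mu,\nu)$ is the sum of the two mean potentials.

Given $n$, let $m=\lceil\log_2n\rceil$. Each $y$-point of block $m$ is missing from the second sample with probability at least $1/2$. So the expected $\hat\mu_n$-mass in block $m$ that cannot be sent to its own $y$-point is at least $3/(\pi^2m^2)$. The empirical means of the potentials are unbiased. The bias is therefore at least $c\rho_m^2\gamma_m/m^2\ge cn^{-1/p}(\log n)^{-6}$. ∎

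### B.2 Proof of Proposition 3

All lower bounds in Sections 4.2 and 5 use Lemma 4 only through the size, the margin and the support of the box. It suffices to construct other boxes.

Let $0\le z_i\le\min\{\tau_i,1-\tau_i\}$ for each $i$. Set
$$N_i=2\lceil\delta^{-z_i}\rceil,\qquad s_i=\frac{\delta^{\tau_i}}{4D},\qquad\eta_i=0,\qquad\gamma=\frac\delta{64D^2}.$$
Every coordinate of $x_j$ and $y_j$ then lies in $[0,1/D]$. We obtain a lattice box with $N\ge\delta^{-\sum_iz_i}$.

The set $\{x_j\}$ is a product of arithmetic progressions. The $i$-th has $N_i$ terms and length at most $\delta^{\tau_i-z_i}$. It is covered by $\min\{N_i,\,1+\delta^{\tau_i-z_i-t}\}$ intervals of length $\delta^t$. For $t\ge0$, the number of balls of radius $\delta^t$ needed to cover $\{x_j\}$ is therefore at most
$$C\,\delta^{-\sum_i|[\tau_i-z_i,\tau_i]\cap[0,t]|},\tag{15}$$
where $|\cdot|$ denotes length. The same bound holds for $\{y_j\}$ with $1-\tau_i$ in place of $\tau_i$.

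Split the coordinates into their $d$ residue classes modulo $d$. In a class with $m$ members, give the $k$-th member the values $\tau_i=k/(m+1)$ and $z_i=1/(m+1)$. Within a class, the intervals $[\tau_i-z_i,\tau_i]$ have disjoint interiors, and so do the intervals $[1-\tau_i-z_i,1-\tau_i]$. The sum in (15) is thus at most $d\,t$ for both sets, so both satisfy Assumption 1.

Each class contributes $m/(m+1)=\sum_{k=1}^m1/(k(k+1))$ to $\sum_iz_i$. Hence $\sum_iz_i=\tilde p$. ∎

### B.3 Proof of Proposition 4

Let $R=\epsilon^{1/\beta}$. Let $Z_R$ be the convolution of $Z$ with a fixed smooth even probability kernel, rescaled to the ball of radius $R$. Definition 3 gives
$$\|Z_R(u)-Z(u)\|\le\epsilon,\qquad\|\nabla Z_R\|\le1,\qquad\|\nabla^2Z_R\|\le\Lambda:=CR^{\beta-2},$$
where we take $C\ge1$.

Each $f\in\mathcal F$ is a supremum of affine functions with slopes in $\mathbb B$. Hence
$$u\mapsto f(u,Z_R(u))+\Lambda\|u\|^2/2$$
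is a supremum of convex functions. After division by $2\Lambda$, it is $1$-Lipschitz on $\{\|u\|\le1/2\}$ and at most $1$ in absolute value at the origin. On that ball it therefore agrees with a member of the class $\mathcal F$ in dimension $d$.

Theorem 1 with $D=d$ bounds the entropy of the undivided functions at accuracy $\epsilon$ by $C(\Lambda/\epsilon)^{d/2}=C\epsilon^{-d/\beta}$. Replacing $Z_R$ by $Z$ changes each function by at most $\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

### B.4 Proof of Proposition 5

**Upper bounds.** Lemma 2 holds for real $d$. Since $\Delta_t$ vanishes outside $(0,1)$, the maximum defining $p^*$ may be taken over all $\tau\in\mathbb R^D$. The expression being minimized is $(d+D)$-Lipschitz in $t$. Given $p'>p^*$, there is thus a fixed finite grid of values of $t$ on which its minimum is at most $p'$ for every $\tau$. Adding (3) over this grid gives $K\le C\delta^{-p'}$. The remaining arguments are unchanged.

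**Lower bounds.** The choice $\tau_i=1/2$ shows that $p^*>0$. Let $\tau$ attain the maximum, and put $I_i=[2\tau_i-1,\tau_i]\cap[0,1]$. Define
$$S(t)=\sum_i|I_i\cap[t,1]|=\sum_i\Delta_t(\tau_i).$$
This function is continuous, with $S(1)=0$ and $S(t)\ge p^*-d\,t$. Hence there is a $t_*\in[0,1]$ with $S(t_*)=p^*$.

Let $z_i=|I_i\cap[t_*,1]|$. Then $z_i\le\min\{\tau_i,1-\tau_i\}$ and $\sum_iz_i=p^*$. Use the box of Appendix B.2 with these values. The sum in (15) is

- zero for $t\le t_*$;
- $p^*-S(t)\le d\,t$ for $t_*\le t\le1$;
- $p^*\le d$ for $t\ge1$.

So $\{x_j\}$ satisfies Assumption 1, and the box has size at least $\delta^{-p^*}$ and margin of order $\delta$. The lower bounds follow as in Sections 4.2 and 5. ∎
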